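# Efficiency Conditions for Allocating Opportunities Across Generations: An Exact Criterion, Its Undecidability, and the Equalizing Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A seat in college produces output today and changes the class into which the next generation is born. Durlauf asked whether efficient assignment in this setting obeys a simple condition, as it does within one generation. We answer this question in a model with a continuum of families, finitely many ordered classes, monotone mobility, heritable ability, and no peer effects. We derive exact conditions for efficient assignment to have a given form for every population and every sequence of capacities.

In general these conditions are undecidable, already with 80 classes. No algorithm can tell whether meritocracy is always efficient when children differ only in class, or whether efficiency ever calls for legacy preferences.

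The conditions become simple when opportunity is *equalizing*, meaning that it raises the chance of attaining at least any given class most for the poorest. One linear test then decides whether efficient policies always lie between meritocracy and equal opportunity. If advantage is additive, one tier of seats is the only source of mobility, and high ability can appear in any family, efficient admission in such a society approaches selection on ability alone as patience grows.

## 1 Introduction

Two children of equal talent rarely reach college equally prepared, because preparation depends on the class of their parents. The admission decision then helps to determine the class in which their own children grow up. Two familiar rules respond differently to this. *Meritocracy* ranks children by expected performance, including the part due to upbringing. *Equal opportunity*, in the spirit of Rawls (1971), ranks them by ability alone. What should a society do if it cares only about output?

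For one generation the answer is classical. Giving better seats to better performers is efficient, for all distributions of students and seats, exactly when the two are complements (Becker, 1973). Durlauf (2008) observed that he knew no comparable condition once assignments affect later generations. Heidari and Kleinberg (2021) took up his question for two classes and independent uniform abilities. They found that the efficient policy can favor the poor over slightly better performers from the upper class.

That leaves open which mobility processes make such affirmative action efficient, how far it can go, and whether the general condition that Durlauf sought exists.

**A Model with Many Classes.** A child's performance combines ability with an advantage set by class. Ability may be inherited. Class moves according to one transition matrix for children without a seat and a better one for children with a seat. As in Becker's theorem, we fix this technology and seek conclusions that hold for all populations and all supplies of seats.

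We study two departures from the familiar rules. A *legacy preference* favors a richer child over a poorer one who performs better. A *reversal* favors a poorer child over a richer one who is more able. A policy with neither lies *between* meritocracy and equal opportunity: it respects every strict comparison on which they agree.

**Summary of Results.** Theorem 1 characterizes the societies whose efficient policies always lie between the two rules. The orbit of an explicit family of affine maps must stay inside an explicit polyhedron. Half of the inequalities characterize the efficiency of meritocracy when children differ only in class.

Theorem 2 simplifies the criterion. With non-heritable ability, legacy preferences are ruled out for every scale of advantage exactly when opportunity is equalizing. In an equalizing society, with or without heritability, the full criterion amounts to solving one linear system and checking that the result gives a nondecreasing function.

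Both ends of the range matter. With additive advantage, meritocracy can lose up to half of the optimal output in an equalizing society that passes the test, and no more (Proposition 1). If class changes only through one tier of seats and any family can have a very able child, the efficient rule approaches equal opportunity as the discount factor tends to one (Theorem 3).

Theorem 4 shows that the general criterion is undecidable. Hence no finite system of polynomial inequalities with rational coefficients can play the role that complementarity plays in Becker's theorem. In this sense the general condition that Durlauf asked about does not exist.

**Limitations and Interpretations.** Ability is observed, families are not strategic, and mobility does not depend on the composition of the population. Our necessity results allow capacity to vary over time. The undecidability results for reversals and legacy preferences also hold at constant capacity, using an ability distribution that drifts. They concern exact efficiency, and the losses in the construction are very small.

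Heidari and Kleinberg combine additive advantage with ability-dependent promotion, which falls outside our main specification. Proposition 2 treats their model separately.

### Related Work

**Assortative Matching.** Durlauf and Seshadri (2003) and Anderson and Smith (2010) show limits of static complementarity. The closest general result is that of Anderson (2015), who gives sufficient conditions for assortative matching when types evolve. We use a more restricted production function and obtain necessary and sufficient conditions. Kolotilin and Wolitzky (2026) study static sorting with peer effects. Durlauf (2026) distinguishes retrospective merit from prospective contribution to a social objective. The score defined below measures the latter.

**Long-term Fairness and Mobility.** Acharya et al. (2022) and Pokharel et al. (2025) study the dynamics created by myopic or meritocratic selection. Jabbari and Wang (2026) study the long-term cost of fairness constraints. Our planner is forward-looking and has no such constraints. Our equalizing condition is a strong form of the hypothesis that college weakens the influence of family origin (Hout, 1988; Torche, 2011).

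**Methods.** We decouple families by prices, as for restless bandits and constrained decision processes (Whittle, 1988; Altman, 1999). Ouyang and Teneketzis (2014) give sufficient conditions for myopic optimality in a related bandit model. We also use increment matrices of monotone chains (Keilson and Kester, 1977) and preservation of complementarity (Topkis, 1998).

Madani, Hanks and Condon (2003) derive undecidability of partially observed planning from probabilistic automata. In our problem everything is observed, and the automaton's input is carried by future admission cutoffs.

## 2 A Dynamic Model

### Societies and Environments

The classes are $0,\dots,n$. A **society** $(P,Q,\tau,\gamma)$ consists of two stochastic matrices, advantages $0\le\tau(0)<\dots<\tau(n)$, and a discount factor $\gamma\in(0,1)$.

Write $P(s,\ge l)=\sum_{s'\ge l}P(s,s')$. We assume that $P(s,\ge l)$ and $Q(s,\ge l)$ are nondecreasing in $s$, and that opportunity never hurts:
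$$e_l(s):=Q(s,\ge l)-P(s,\ge l)\ge0 .$$

An **environment** specifies the following.

- A bounded Borel set of abilities in $[0,\infty)$, and an initial joint distribution of ability and class for a unit mass of families.
- The law $K(a,\cdot)$ of a child's ability given the parent's ability $a$. It is stochastically nondecreasing in $a$.
- A nondecreasing function $w$ from abilities to $[0,1]$.
- Finitely many tiers of seats, with qualities $q_i\in(0,1]$ and capacities $\alpha_t(i)\ge0$ in generation $t$, where $\sum_i\alpha_t(i)\le1$. Having no seat is quality $q_0=0$.

Ability is *non-heritable* if $K(a,\cdot)$ does not depend on $a$. An environment is *ability-free* if all abilities are $0$ and $w=1$.

### Seats and Payoffs

A child of ability $a$ and class $s$ has performance
$$y(a,s)=a+w(a)\tau(s).\tag{1}$$
Advantage is additive when $w=1$ and multiplicative when $w(a)=a$.

In a seat of quality $q$, the child produces $q\,y(a,s)$. The next member of the family draws an ability from $K(a,\cdot)$ and, independently, a class from row $s$ of
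$$(1-qw(a))P+qw(a)Q .$$

A policy assigns seats as a possibly random function of time and family history. It is feasible if the mass in each tier never exceeds capacity. It is **efficient** if it maximizes total discounted output among feasible policies. Meritocracy fills all seats in order of performance.

**Definition 1.** Draw two children independently from one generation, with types $(a,s),(a',s')$, performances $y,y'$ and seat qualities $q,q'$. A policy has

- a **reversal** if, in some generation, $q>q'$, $a<a'$ and $s\le s'$ with positive probability;
- a **legacy preference** if, in some generation, $q>q'$, $y<y'$ and $s\ge s'$ with positive probability.

A policy with neither lies **between** meritocracy and equal opportunity.

Each of the two events implies both $a<a'$ and $y<y'$. Their union is therefore the event that the better seat goes to a child who is both less able and lower performing.

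### Prices and Scores

Take bounded prices $\lambda_t(i)\ge0$, with $\lambda_t(0)=0$, and put $\varphi_t(z)=\max_i(q_iz-\lambda_t(i))$. This function is convex, with slopes in $[0,1]$. A family's optimal discounted output net of prices, $V_t(a,s)$, satisfies
$$
\begin{aligned}
W_t(a,s)&=\int V_{t+1}(a',s)\,K(a,da'), & B_t(a,\cdot)&=\gamma(Q-P)W_t(a,\cdot),\\
J_t&=y+wB_t, & V_t(a,\cdot)&=\gamma PW_t(a,\cdot)+\varphi_t(J_t(a,\cdot)).
\end{aligned}\tag{2}
$$
We call $B_t$ the *bonus* and $J_t$ the *score*.

Equation (2) is a discounted Bellman equation. It has a unique bounded solution, obtained by iteration from zero. For each fixed seat, output is nondecreasing in class and the transition matrix is monotone. Hence $V_t$ is nondecreasing in class.

Prices **clear** a feasible policy if almost every child gets a seat attaining the maximum in $\varphi_t(J_t)$, and every tier with a positive price is full.

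**Lemma 1 (Clearing Prices).** *Efficient policies exist, and some prices clear all of them. Any prices that clear one feasible policy show that it is efficient, and they clear every efficient policy. This holds for every bounded measurable $y\ge0$.*

The proof is in Appendix A. Maximizers of $qz-\lambda$ increase with $z$. So under an efficient policy, almost surely, a strictly lower score never receives a strictly better seat.

## 3 Exact Efficiency Conditions

### The Value of a Rung

Call the step from class $k-1$ to class $k$ *rung* $k$. For a function $f$ of class, let $(\nabla f)_k=f(k)-f(k-1)$. Define the nonnegative $n\times n$ matrix
$$\hat P_{kl}=P(k,\ge l)-P(k-1,\ge l),$$
so that $\nabla(Pf)=\hat P\nabla f$. Define $\hat Q$ likewise, and put
$$\theta=\nabla\tau,\qquad D=\hat P-\hat Q .$$
If $v=\nabla W_t(a,\cdot)$, then
$$B_t(a,s)=\gamma\sum_l e_l(s)v_l,\qquad \nabla B_t=-\gamma Dv,\qquad \nabla J_t=w(a)(\theta-\gamma Dv).\tag{3}$$

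For $j=0,\dots,n$, define an affine map by
$$(T_jv)_k=\begin{cases}\gamma(\hat Pv)_k,&k\le j,\\ \theta_k+\gamma(\hat Qv)_k,&k>j.\end{cases}$$
It updates the values of the rungs when class $j$ is on the margin of admission. Let $\mathcal O$ be the set of all vectors $T_{j_1}\cdots T_{j_m}0$ with $m\ge0$. These vectors are nonnegative and depend only on the society.

### Characterization of Efficient Policies

Consider the conditions
$$\text{(R)}\quad \gamma Dv\le\theta\ \text{ for all }v\in\mathcal O,\qquad\qquad \text{(L)}\quad Dv\ge0\ \text{ for all }v\in\mathcal O .$$

**Theorem 1.** *For every society, the following are equivalent:*

*(a) condition (R) holds;*

*(b) no efficient policy in any environment has a reversal;*

*(c) meritocracy is efficient in every ability-free environment.*

*When these hold, (L) is equivalent to the absence of legacy preferences from all efficient policies in all environments. Thus efficient policies always lie between meritocracy and equal opportunity if and only if both (R) and (L) hold.*

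The proof uses two lemmas. The first shows that, under (R), heritability and multiple tiers produce no rung values outside the closed convex hull $\mathcal C$ of $\mathcal O$. The second turns a violated inequality into an environment.

**Lemma 2 (Invariance).** *Assume (R). For any prices, $\nabla V_t(a,\cdot)$ and $\nabla W_t(a,\cdot)$ lie in $\mathcal C$ and are nondecreasing in $a$. The bonus is nonnegative and nondecreasing in $a$. The score is strictly increasing in $a$ and nondecreasing in $s$.*

**Proof.** Each $T_j$ maps $\mathcal C$ into itself, and every $v\in\mathcal C$ satisfies $v\ge0$ and $\gamma Dv\le\theta$. The two properties of $\nabla V$ hold for the zero function and survive pointwise limits. It suffices to pass them from $V_{t+1}$ to $V_t$.

The vector $v(a)=\nabla W_t(a,\cdot)$ lies in $\mathcal C$ by convexity. It is nondecreasing in $a$ because $K$ is monotone. The claims about $B_t$ and $J_t=a+w(a)(\tau+B_t)$ now follow from (3).

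Let $u_k(a)$ be the average of the right derivative of $\varphi_t$ over $[J_t(a,k-1),J_t(a,k)]$, or its value there if the interval is a point. By convexity, $x_k(a)=w(a)u_k(a)$ lies in $[0,1]$ and is nondecreasing in both $k$ and $a$. By (2),
$$\nabla V_t(a,\cdot)=\gamma\hat Pv(a)+\operatorname{diag}(x(a))\,\big(\theta-\gamma Dv(a)\big).$$
With $x_0=0$ and $x_{n+1}=1$, the right side equals $\sum_{j=0}^n(x_{j+1}-x_j)T_jv(a)$. This is a convex combination, so it lies in $\mathcal C$.

For $a<a'$, the difference $\nabla V_t(a',\cdot)-\nabla V_t(a,\cdot)$ equals
$$\gamma\big[\hat P-\operatorname{diag}(x(a'))D\big]\big(v(a')-v(a)\big)+\operatorname{diag}\big(x(a')-x(a)\big)\big(\theta-\gamma Dv(a)\big).$$
Each row of the bracketed matrix is a convex combination of rows of $\hat P$ and $\hat Q$. Both terms are therefore nonnegative. ∎

**Lemma 3 (Realization).** *Let $v^{(m)}=0$ and $v^{(t-1)}=T_{j_t}v^{(t)}$ for $t=m,\dots,1$. Suppose that $\gamma Dv^{(t)}\le\theta$ for all $t\ge1$.*

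*(i) If $(\gamma Dv^{(0)})_k>\theta_k$ for some $k$, then in some environment every efficient policy has a reversal. Also, meritocracy is inefficient in some ability-free environment.*

*(ii) If $(Dv^{(0)})_k<0$ for some $k$, then in some environment every efficient policy has a legacy preference.*

*These environments have one tier, $w=1$, and non-heritable ability.*

**Proof.** We choose prices first and capacities afterwards. Use one tier of quality $1$, and give everyone born after generation $0$ ability $0$. For $t>m$, set $\lambda_t=\tau(n)+1$, so that $V_t(0,\cdot)=0$.

For $t=m,\dots,1$, suppose that $\nabla W_t=v^{(t)}$. By (3), $J_t(0,\cdot)$ is nonnegative and nondecreasing. Set $\lambda_t=J_t(0,j_t)$. The increments of $(J_t(0,\cdot)-\lambda_t)^+$ vanish on rungs up to $j_t$ and equal those of $J_t$ above it. Hence $\nabla W_{t-1}=T_{j_t}v^{(t)}=v^{(t-1)}$.

In generation $0$, put mass $1/2$ on each of two types, for a small $\delta\in(0,1)$:

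- in case (i), $(0,k-1)$ and $(\delta,k)$;
- in case (ii), $(0,k)$ and $(\theta_k+\delta,k-1)$.

The second type is more able and performs better. By (3), the first has the strictly higher score. Choose $\lambda_0$ strictly between the two scores.

Let every family choose optimally at these prices, and define $\alpha_t$ to be the resulting demand. The prices clear this policy. By Lemma 1, every efficient policy admits the first type and rejects the second. Taking $\delta=0$ in case (i) gives the ability-free environment. ∎

**Proof of Theorem 1.** If (R) fails, apply Lemma 3(i) to a shortest violating sequence. Then (b) and (c) fail.

Assume (R). The monotonicity of scores in Lemma 2 gives (b).

For (c), first remove all seats after generation $N$ and price them above $\tau(n)$, so that $V_{N+1}=0$. Run meritocracy forward, and construct prices backward. Suppose that $\nabla V_{t+1}\in\mathcal C$. Then $J_t$ is nonnegative and nondecreasing in class, so the meritocratic assignment maximizes $\mathbb E[qJ_t]$ for the population it faces in generation $t$. Duality for this finite linear program supplies clearing prices $\lambda_t$. The step in Lemma 2 gives $\nabla V_t\in\mathcal C$.

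By Lemma 1, meritocracy maximizes discounted output through generation $N$. Later output is $O(\gamma^N)$, so letting $N\to\infty$ proves (c).

If (L) also holds, it extends to $\mathcal C$. Then $J_t-y=wB_t$ is nondecreasing in ability and nonincreasing in class. If $y<y'$ and $s\ge s'$, then $a<a'$, and so $J_t(a,s)<J_t(a',s')$. This excludes legacy preferences. If (L) fails, Lemma 3(ii) produces one. ∎

## 4 Theoretical Analysis for Equalizing Societies

**Definition 2.** A society is **equalizing** if $e_l(s)$ is nonincreasing in $s$ for every $l$.

Since $D_{kl}=e_l(k-1)-e_l(k)$, this says that $D\ge0$ entrywise. Define
$$h=(I-\gamma Q)^{-1}\tau,\qquad r=h-\gamma Ph=\tau+\gamma(Q-P)h .$$
Here $h$ is the discounted advantage of a family that always moves according to $Q$. We call $r$ the *residual advantage*.

**Theorem 2.** *Fix $P$, $Q$ and $\gamma$.*

*(a) The society is equalizing if and only if, for every $\tau$ and every environment with non-heritable ability, no efficient policy has a legacy preference.*

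*(b) Suppose it is equalizing, and fix $\tau$. All efficient policies in all environments lie between meritocracy and equal opportunity if and only if $r$ is nondecreasing. In that case, for all $t$ and $a$,*
$$w(a)\nabla r\ \le\ \nabla J_t(a,\cdot)\ \le\ w(a)\nabla\tau .\tag{4}$$

**Proof.** (a) Suppose $D\ge0$ and ability is non-heritable. Then $v=\nabla W_t$ is nonnegative and independent of $a$. By (3), $wB_t$ is nondecreasing in ability and nonincreasing in class. As in Theorem 1, this excludes legacy preferences.

Conversely, suppose $D_{kl}<0$. Take $\theta_l=1$ and all other increments small and positive, so that $(D\theta)_k<0$. Apply Lemma 3(ii) to $T_00=\theta$.

(b) Condition (L) holds because $D\ge0$. Put $\bar v=\nabla h$. Then
$$\bar v=T_0\bar v=\lim_m T_0^m0,\qquad \nabla r=\theta-\gamma D\bar v .$$
So (R) implies $\nabla r\ge0$.

Conversely, suppose $\nabla r\ge0$. Since $\gamma\hat P\bar v=\bar v-\nabla r$, we have $T_j\bar v\le\bar v$ for every $j$. Each $T_j$ preserves order, so $0\le v\le\bar v$ throughout $\mathcal C$. Therefore
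$$0\le\gamma Dv\le\theta-\nabla r\le\theta .$$
Theorem 1, Lemma 2 and (3) finish the proof. ∎

### The Patient Limit

Suppose now that class changes only through opportunity. Let $P=I$, and let $Q$ move class $s$ to $\max(s,Z)$, where $Z$ is a random class with $\kappa_k=\Pr(Z\ge k)>0$ for all $k$. Then $D=\operatorname{diag}(\kappa)$ and $r=(1-\gamma)h$ is nondecreasing, so Theorem 2(b) applies.

**Theorem 3.** *In this society, take $w=1$ and one tier of quality $1$. Suppose there are $\bar a\ge0$ and $\varepsilon,\eta>0$ such that:*

- *in each generation, the mass with ability above $\bar a$ is less than $\alpha_t$;*
- *$K(a,[\bar a+2\varepsilon,\infty))\ge\eta$ for every $a$.*

*Put*
$$\delta=\frac{1-\gamma}{\gamma\eta}\sum_{k=1}^n\frac{\theta_k}{\kappa_k}.$$
*If $\delta<\varepsilon$, then almost surely no efficient policy admits a child while rejecting a contemporary whose ability is greater by more than $\delta$.*

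The bound tends to zero as $\gamma\to1$. It holds from the first generation, however unequal the initial class distribution is.

**Proof.** The top class has no bonus, so $J_t(a,s)\le J_t(a,n)=a+\tau(n)$. A price above $\bar a+\tau(n)$ would leave seats empty. Hence $\lambda_t\le\bar a+\tau(n)$.

Let $\delta_k$ be the $k$th term of $\delta$. We show by downward induction on $k$ that $(\nabla J_t)_k\le\delta_k$ for all $t$ and $a$. Write
$$d_t(a)=(\nabla J_t(a,\cdot))_k\in[0,\theta_k],\qquad g_t(a)=\big(\nabla(J_t(a,\cdot)-\lambda_t)^+\big)_k\ge0 .$$
Since $d_t=\theta_k-\gamma\kappa_k(\nabla W_t)_k$, equation (2) gives
$$d_{t-1}(a)=(1-\gamma)\theta_k+\gamma\int(d_t-\kappa_kg_t)(a')\,K(a,da').$$
For $a'\ge\bar a+2\varepsilon$, the induction hypothesis gives $J_t(a',k)\ge a'+\tau(n)-\delta\ge\lambda_t+\varepsilon$. Thus $g_t(a')\ge\min(d_t(a'),\varepsilon)$.

Let $\bar d=\sup_{t,a}d_t(a)$. The map $z\mapsto z-\kappa_k\min(z,\varepsilon)$ is nondecreasing, so
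$$\bar d\le(1-\gamma)\theta_k+\gamma\bar d-\gamma\eta\kappa_k\min(\bar d,\varepsilon).$$
Hence $\min(\bar d,\varepsilon)\le\delta_k<\varepsilon$, which gives $\bar d\le\delta_k$.

Summing over rungs, $a+\tau(n)-\delta\le J_t(a,s)\le a+\tau(n)$. Seats go in order of score, and the theorem follows. ∎

The next two propositions are proved in Appendix B.

**Proposition 1 (The Cost of Meritocracy).** *In an equalizing society with nondecreasing $r$, meritocracy obtains at least half of the optimal output in every environment with $w=1$. The constant $1/2$ cannot be improved.*

The model that Heidari and Kleinberg solve analytically has two classes, $P=I$, and a matrix $Q$ that sends everyone to class $1$. After rescaling ability into $[0,1]$, it has $w(a)=a$ and, in place of (1), $y=a+\tau s$ for a constant $\tau>0$. There is one tier of quality $1$ and constant capacity $\alpha\in(0,1)$. They remark that their optimal policy has no reversals. We prove this without assuming uniform abilities.

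**Proposition 2 (The Two-Class Model).** *In that model, let abilities be independent draws from a distribution with a positive density on an interval in $[0,1]$, independent of class. Then every efficient policy lies between meritocracy and equal opportunity.*

**Insights from the Analysis.** With two classes and $P=I$, every society is equalizing. With three classes this can fail. If a seat moves a family up one class, then $e_2(0)=0<1=e_2(1)$. By Theorem 2(a), efficiency then demands legacy preferences for some scale of advantage and some environment. Concern for future generations does not by itself favor the poor.

The test in Theorem 2(b) is automatic under linear regression to the mean. Suppose $P\tau=\rho_P\tau+\text{const}$ and $Q\tau=\rho_Q\tau+\text{const}$. Then $\nabla r=\theta(1-\gamma\rho_P)/(1-\gamma\rho_Q)\ge0$. By (4), the efficient score in an equalizing society discounts at most the fraction
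$$\frac{\gamma(\rho_P-\rho_Q)}{1-\gamma\rho_Q}$$
of the advantage between equally able children. This bound does not depend on the distribution of ability, its heritability, or the supply of seats.

## 5 Computational Analysis for General Societies

Without the equalizing condition, no finite test is available.

**Theorem 4.** *Fix a rational $\gamma\in(0,1)$. For societies with 80 classes and rational $P,Q,\tau$, each of the following properties is undecidable:*

*(a) meritocracy is efficient in every ability-free environment;*

*(b) no efficient policy in any environment has a reversal;*

*(c) no efficient policy in any environment has a legacy preference.*

*Properties (b) and (c) remain undecidable when only environments with one tier and constant capacity are counted.*

By Tarski's (1951) decision procedure, none of these properties can be expressed by finitely many polynomial inequalities with rational coefficients, even using quantifiers over the reals.

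We reduce from the emptiness problem for probabilistic automata, first shown undecidable by Nasu and Honda (1969). We use the following form.

**Fact** (Rote, 2024, Theorem 1(c), transposed). *Given rational column-stochastic $18\times18$ matrices $M_1,M_2$ and a rational probability vector $p$, it is undecidable whether some finite product $M$ of these matrices has $(Mp)_1>1/18$.*

In the reduction, each generation's cutoff selects a matrix. A cutoff can also fall inside the group of classes that stores the automaton's state, which corrupts the computation. We arrange that a corrupted computation never produces a violation.

**Proof of Theorem 4.**

*Step 1: Safe vectors.* Put $f_i=1/18-\mathbf 1\{i=1\}$ for $i=1,\dots,18$. Add a coordinate $0$ on which both matrices act as the identity, with $p_0=0$ and $f_0=72$.

Call $x\in\mathbb R^{19}$ *safe* if $f\cdot Mx\ge0$ for every finite product $M$, including the empty one. By the Fact, it is undecidable whether $p$ is safe.

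The safe vectors include $0$ and are closed under $M_1$, $M_2$ and positive scaling. Moreover,
$$x_0\ge\tfrac12\ \text{ and }\ |x_i|\le2\ \ (i\ge1)\quad\Longrightarrow\quad x\text{ is safe}.\tag{5}$$
Indeed, coordinate $0$ contributes at least $36$ to $f\cdot Mx$. The others contribute at least $-36$, since $M$ does not increase their $\ell_1$ norm.

*Step 2: The society.* Take $n=79$. Rungs $2,\dots,39$ form block 1, and rungs $40,\dots,77$ form block 2. Label the rungs of block $b$ by $(b,i,\pm)$ for $0\le i\le18$, with $(b,0,-)$ lowest and $(b,0,+)$ highest. For $v\in\mathbb R^{79}$, define
$$Y_b(v)_i=v_{(b,i,+)}-v_{(b,i,-)},\qquad X(v)=v_1p+Y_1(v)+Y_2(v).$$
Representing signed quantities by nonnegative ones is a standard device for automata (compare Turakainen, 1969).

Let $N_1=M_1$ and $N_2=M_2-M_1$. Define nonnegative matrices $A$ and $A'$ as follows.

- Rows $(b,i,+)$ and $(b,i,-)$ of $A$ are the positive and negative parts of the coefficient vector of $v\mapsto(N_bX(v))_i$.
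- Row 78 of $A$ and row 78 of $A'$ are the positive and negative parts of the coefficient vector of a functional $g$.
- All other rows are zero.

There are two versions:
$$\text{Version L: } g(v)=f\cdot X(v),\qquad \text{Version R: } g(v)=v_{79}-f\cdot X(v).$$
In both versions, column 78 of each matrix is zero.

Let $\xi=1/(8n)$. Choose a rational $c\in(0,1]$ so small that the entries of $(c/\gamma)(A+A')$ sum to at most $\xi$. Take $\tau(0)=0$ and all $\theta_k=1$, except that $\theta_{78}=c$ in Version R. For $1\le l\le n$, set
$$P(s,\ge l)=\frac{n+1-l}{2n}+\frac c\gamma\sum_{k\le s}A_{kl},\qquad Q(s,\ge l)=\frac{n+1-l}{2n}+\xi+\frac c\gamma\sum_{k\le s}A'_{kl}.$$
These numbers lie in $[1/(2n),1]$, decrease in $l$, and are nondecreasing in $s$. Also $0\le e_l(s)\le2\xi$. They therefore define a society, with $\gamma\hat P=cA$ and $\gamma\hat Q=cA'$.

*Step 3: The orbit.* For $k\ne78$, the coordinate $(T_jv)_k$ equals $1$ if $k>j$, and $c(Av)_k$ otherwise. By induction, every $v\in\mathcal O$ satisfies
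$$v_k\in[0,1]\ \ (k\ne78),\qquad v_{78}\in[0,2],\qquad c(Av)_k\in[0,\tfrac14]\ \ (\text{all }k).$$
When the cutoff $j$ splits neither block, the definitions give:

| Cutoff $j$ | $X(T_jv)$ |
|---|---|
| $0$ | $p$ |
| $1$ | $0$ |
| $39$ | $cM_1X(v)$ |
| $77,78,79$ | $cM_2X(v)$ |

Every other cutoff splits a block $b$. In $T_jv$, the top rung of that block has value $1$ and its bottom rung has value at most $1/4$. So $Y_b(T_jv)_0\ge3/4$, and all coordinates of $Y_b(T_jv)$ lie in $[-1,1]$. The other block contributes at most $1/4$ in absolute value to each coordinate, and rung 1 contributes nothing. By (5), $X(T_jv)$ is safe.

Thus, if $p$ is safe, then $X(v)$ is safe for all $v\in\mathcal O$. In particular $f\cdot X(v)\ge0$.

If $p$ is not safe, take a shortest product $M$ with $f\cdot Mp<0$. Apply $T_0$ to zero, and then apply $T_{39}$ or $T_{77}$ for each factor of $M$, from right to left. The resulting $v$ has $f\cdot X(v)<0$ and $v_{79}=1$.

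*Step 4: The inequalities.* For $k\ne78$, we have $(\gamma Dv)_k=c(Av)_k\in[0,\theta_k]$. Only rung 78 can violate (R) or (L), and there $(\gamma Dv)_{78}=c\,g(v)\le1/4$.

In Version L, (R) always holds, and (L) holds exactly when $p$ is safe. In Version R, (R) says that $v_{79}-f\cdot X(v)\le1$ on $\mathcal O$. This also holds exactly when $p$ is safe. Theorem 1 now gives the undecidability of (a), (b) and (c).

*Step 5: Constant capacity.* If $p$ is safe, the relevant violation occurs in no environment. Suppose $p$ is not safe. We must produce the violation at constant capacity.

The sequence built in Step 3 satisfies the hypothesis of Lemma 3 because $M$ is shortest. Take the families and prices $\lambda_0,\dots,\lambda_m$ from that lemma, and call these families *focal*.

Their bonuses are at most $n\cdot2\xi\cdot2=1/2$. Each of these prices is at most the score of a child with ability $0$ and class at most $78$. Hence $0\le\lambda_t<\tau(n)$ for $t\le m$. All focal abilities are at most $2$.

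Add *reference* families, whose ability in generation $t$ is
$$b_t=\min(t,m+1)\,(\tau(n)+3).$$
Use the prices $\lambda'_t=b_t+\tau(n)$. For $t\le m$, raise the focal abilities by $\lambda'_t-\lambda_t$, which puts them strictly between $b_t$ and $b_{t+1}$. After generation $m$, give everyone ability $b_{m+1}$. The child's ability is then a single nondecreasing function of the parent's, so it defines a valid kernel $K$.

At these prices, reference families have value zero, and those in class $n$ are indifferent about admission. Focal families still have value zero after generation $m$. Through generation $m$, their scores minus prices are therefore unchanged.

Give the focal families total mass $\alpha=1/(2n+1)$, and start all reference families in class $n$. Every row of $P$ and $Q$ puts probability at least $1/(2n)$ on class $n$. So the reference mass in that class is always at least $(1-\alpha)/(2n)=\alpha$.

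We can thus admit the focal children who demand seats, and fill the rest of a constant capacity $\alpha$ with indifferent reference children. The prices clear this policy. By Lemma 1, every efficient policy exhibits the violation in generation $0$. ∎

## 6 Discussion and Future Directions

In this model Durlauf's question has a two-part answer. An exact efficiency condition exists, but no algorithm can check it for all monotone mobility processes. The same obstacle applies to any richer model that contains ours. For equalizing opportunities the condition is elementary, and it gives both a reason for affirmative action and a limit on its extent.

**Insights and Implications.** The efficiency argument for class-based affirmative action survives heritable ability in every equalizing society that passes the linear test. It does depend on the shape of the returns to opportunity. If college helps the middle class more than the poor to reach the top, the same objective can favor the better-off.

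**Open Questions.** We do not know the smallest number of classes for which Theorem 4 holds, or whether part (a) remains true at constant capacity. It is also open how much of Theorem 2 survives peer effects, noisy observation of ability, or parents who respond to the admission rule.

## Appendix A: Existence of Clearing Prices

**Proof of Lemma 1.** The law $\nu_t$ of ability in generation $t$ does not depend on the policy. Describe a policy by the densities, with respect to $\nu_t$, of the mass in each class and tier. These densities lie in a product of weak-star compact balls.

The initial condition, transition equations and capacity constraints are weak-star closed. Every solution is induced by a Markov policy, and discounted output $U$ is continuous. So the optimum $U^*$ is attained.

For any policy $\pi$, feasible or not, let $m_t(i)$ be the mass it assigns to tier $i$. Define
$$\mathcal L(\pi,\lambda)=U(\pi)+\sum_{t\ge0}\sum_{i\ge1}\gamma^t\lambda_t(i)\big(\alpha_t(i)-m_t(i)\big).$$
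Restrict each price to $[0,C]$, where $C=\sup y/(1-\gamma)$. Then
$$\min_\lambda\mathcal L(\pi,\lambda)=U(\pi)-C\sum_{t,i}\gamma^t\big(m_t(i)-\alpha_t(i)\big)^+ .$$

This quantity is at most $U^*$. To see this, follow $\pi$, but refuse each request for tier $i$ independently with probability $(m_t(i)-\alpha_t(i))^+/m_t(i)$, taking $0/0=0$. Never seat a family again after a refusal. The new policy is feasible, and a first refusal at time $t$ costs at most $C\gamma^t$. Hence $\sup_\pi\min_\lambda\mathcal L=U^*$.

Policies can be mixed, $\mathcal L$ is affine in each argument, and it is continuous on the compact convex set of price sequences. Kneser's (1952) minimax theorem therefore gives prices with $\sup_\pi\mathcal L(\pi,\lambda)=U^*$.

For any efficient $\pi$,
$$U^*=U(\pi)\le\mathcal L(\pi,\lambda)\le U^* .$$
Equality in the first inequality says that tiers with positive prices are full. Equality in the second says that $\pi$ solves the family's decision problem, so it attains the maximum in (2) almost surely. Thus $\lambda$ clears $\pi$.

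Conversely, suppose bounded prices $\lambda$ clear a feasible $\pi$. Every feasible $\pi'$ satisfies
$$U(\pi')\le\mathcal L(\pi',\lambda)\le\mathcal L(\pi,\lambda)=U(\pi).$$
So $\pi$ is efficient. If $\pi'$ is also efficient, both inequalities are equalities, and $\lambda$ clears $\pi'$. ∎

## Appendix B: Omitted Proofs

**Proof of Proposition 1.** Output is the sum of an ability part and an advantage part. Let $U_a$ and $U_\tau$ be their separate maxima, so that $U^*\le U_a+U_\tau$.

Ability evolves independently of the policy, so $U_a$ is attained by ranking on ability. Meritocracy maximizes current output, and therefore earns at least $U_a$.

For the advantage part, ability is only a randomizing device. By Theorems 1 and 2, $U_\tau$ is attained by ranking on class. We claim that, in every generation, the class distribution under meritocracy stochastically dominates the one under ranking on class.

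Suppose this holds in generation $t$, and let $f$ be nondecreasing. Since $(Q-P)f$ is nonincreasing, reassigning the same seats in order of class can only lower the next generation's mean of $f$. After reassignment, that mean is
$$\int_0^1\big[(1-q(u))Pf+q(u)Qf\big](s(u))\,du,$$
where $q(\cdot)$ and $s(\cdot)$ are the quantile functions of seat quality and class. The integrand is nondecreasing in $s(u)$. This proves the claim for generation $t+1$.

In each generation, meritocracy earns at least the advantage part of ranking its own population on class. By the claim, its total is at least $U_\tau$. So it earns at least $\max(U_a,U_\tau)\ge U^*/2$.

For tightness, take two classes, $P=I$, a matrix $Q$ sending everyone to class $1$, and $\tau=(0,1+\alpha)$. Let ability be $1$ with probability $\alpha$ and $0$ otherwise, independently of class and ancestry. Use one tier of quality $1$. Let both its capacity and the initial mass of class $1$ equal $\alpha$.

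Meritocracy admits only class $1$, and earns $\alpha(1+2\alpha)$ per generation. Admission by ability has output tending to $\alpha(2+\alpha)$. Let $\gamma\to1$ and then $\alpha\to0$. ∎

**Proof of Proposition 2.** Take clearing prices, and put $x_t=\gamma(W_t(1)-W_t(0))\ge0$. The scores are $a(1+x_t)$ in class $0$ and $a+\tau$ in class $1$. Thus $J_t-y$ is nondecreasing in ability and nonincreasing in class, which excludes legacy preferences.

The ability cutoffs are $c_0=\lambda_t/(1+x_t)$ and $c_1=\lambda_t-\tau$. It remains to show that $c_1\le c_0$.

Define $c\in(0,1)$ by $\Pr(a>c)=\alpha$. Scores are almost surely positive and $\alpha<1$, so the price is positive and capacity binds. Hence $c$ lies between $c_0$ and $c_1$. With $G(z)=\mathbb E(a-z)^+$, equation (2) gives
$$x_{t-1}=\gamma\big[x_t+G(c_1)-(1+x_t)G(c_0)\big].$$

If $c_0\le c\le c_1$, then $x_tc\ge\tau$ and $G(c_1)\le G(c_0)$. So $x_{t-1}\le\gamma x_t$.

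If $c_1\le c\le c_0$, then $x_tc\le\tau$, and
$$G(c_1)-G(c_0)\le c_0-c_1=\tau-x_tc_0\le\tau-x_tc .$$
So $x_{t-1}\le\gamma[x_t(1-c)+\tau]\le\gamma\tau/c$.

In both cases $x_{t-1}\le\gamma\max(x_t,\tau/c)$. The sequence is bounded, so $\sup_tx_t\le\gamma\tau/c<\tau/c$. The first case therefore never occurs, and $c_1\le c_0$ in every generation. ∎
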